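# Optimal Parallel Time of Projected Semi-Stochastic Methods with Unequal Evaluation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel speedup predicted for mini-batch methods such as PS2GD presumes that all component gradients take equally long. We determine what remains of it when component $i$ takes time $t_i$. For $n$ components, condition number $\kappa\ge n$ and $b$ processors, the optimal time under weak strong convexity is $\Theta\big(\sqrt{\kappa/n}\,(\|t\|_1/b+\|t\|_2)\log(1/\varepsilon)\big)$. We also find the optimal time, for every $t$, of methods that wait for each batch, and of methods that alternate full gradients with uniform mini-batches as PS2GD does. In the worst case, waiting costs a factor $\Theta(\sqrt{\log(2\min\{b,n\})})$, and the scheme of PS2GD costs a factor $\Theta(\min\{\sqrt b,n^{1/6}\})$, even with acceleration. All lower bounds hold for adaptive randomized methods and are attained up to absolute constants.

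## 1 Introduction

Consider the constrained finite sum

$$\min_{w\in\mathcal W}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

with optimal value $F_*$ and solution set $\mathcal W^*$. We work under three assumptions.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $\nabla f_i$ is $L_i$-Lipschitz.

**Assumption 2.** The set $\mathcal W$ is a compact polyhedron, and for some $\nu>0$,
$$F(w)-F_*\ge\tfrac\nu2\operatorname{dist}(w,\mathcal W^*)^2\qquad\text{for all }w\in\mathcal W.$$

**Assumption 3.** There are $b$ processors. Evaluating $(f_i,\nabla f_i)$ at one point occupies one processor for time $t_i$, without interruption. We order the components so that $t_1\ge\dots\ge t_n>0$. Projections and vector arithmetic are not charged.

*Remark 1.* Liu and Takáč [1] study (1) with $L_i=L$ and $F(w)=g(Aw)+q^Tw$, where $g$ is strongly convex. Assumption 2 is their weak strong convexity property, with $\nu=\mu/\beta$ in their notation. They prove that PS2GD converges linearly and plot the ideal speedup from evaluating a mini-batch in parallel. A footnote concedes that evaluation times will differ in practice. We ask how much speedup any method can retain when they do.

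*Remark 2.* We compare three nested classes of methods. All may be randomized and adaptive, and may query any point of $\mathbb R^d$.

- A **free** method may start an evaluation whenever a processor is idle, using all answers received so far.
- A **synchronous** method works in rounds. It chooses all queries of a round at its start, and receives the answers when all are finished.
- An **$m$-uniform** method, for $1\le m\le\min\{b,n\}$, is a synchronous method with two types of round. A full pass evaluates all components. A mini-batch evaluates $m$ distinct components, drawn uniformly after the type has been chosen. Each component in a round may be evaluated at one or more points. PS2GD belongs to this class.

**Related Work.** For equal times and $\kappa=L/\nu\ge n$, strongly convex finite sums need $\Theta(\sqrt{n\kappa}\log(1/\varepsilon))$ gradients [3,5,6]. Accelerated methods [3,4] extend the mini-batch speedup of [1,2] to batches of size $\sqrt n$. Serial bounds involving $\sum_i\sqrt{L_i}$ appear in [7,8]. Parallel lower bounds are known for unit-cost queries [9] and for a common delay [10].

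Unequal times have mostly been attached to workers [11–14]. In the nonconvex finite-sum model of [12], a given worker has the same time bound for every component. When each worker owns a function, the convex lower bounds of [11,13] involve the slowest worker. They constrain only the smoothness of the average, so the whole hard function can be placed on that worker. Assumption 1 excludes this. Synchronous and asynchronous SGD are compared in [14,15].

**Our contributions.** We determine the optimal time in all three classes, for every list of evaluation times and every $b$. To our knowledge, these bounds were not known for unequal times.

The lower bounds use a chain in which slower components make longer jumps, together with weighted sums of chains. Applying the equal-time bounds to the $k$ slowest components gives only $\max_k\sqrt k\,t_k$. We obtain $\|t\|_2$ for free methods and $\sum_kt_k/\sqrt k$ for synchronous ones.

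The matching free method has optimal total work and an optimal critical path simultaneously. It can be faster, by a factor of order $n^{1/6}$, than every method built from full gradients and uniform mini-batches of a fixed size.

Several ingredients are borrowed. The basic chain is Nesterov's [16], and hiding it by a random rotation and a flat region follows [6]. The algorithm uses the snapshot momentum of [3] and the predicted averages of [17]. Its anchors resemble those of [18,19].

## 2 Projected Algorithms with Prefetching

Write
$$\phi_i=f_i/n,\qquad \ell_i=L_i/n,\qquad r_i=\sqrt{\ell_i/\nu}.$$

One *run* starts at $w\in\mathcal W$ and makes $N$ projected steps $z_1,\dots,z_N$, called *ticks*. Component $i$ has a slot length $s_i$ and two periods $Q_i,P_i$. These numbers and $N$ are powers of two, with $1\le s_i\le Q_i\le P_i\le N$.

Slot $k$ of component $i$ consists of ticks $(k-1)s_i+1,\dots,ks_i$. Let $\bar z_{i,k}$ be the mean of $z_u$ over this slot, and put $\bar z_{i,0}=\bar z_{i,-1}=w$.

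**Query points.** Fix $i$, omit it from the notation, and let $M=N/9$. We keep three point masses: an active mass and two reserves, labelled by the periods $S=P$ and $S=Q$. Initially each has size $M$ and lies at $y_0=w$. At the end of slot $k$:

1. Merge the active mass with a new mass $s$ at $\bar z_k$ and a mass $Ms/S$ taken from each reserve. Place the resulting active mass at their barycenter $y_k$.
2. Refill any empty reserve with mass $M$ taken from the active mass, at $y_k$. This occurs exactly when $S$ divides $ks$.

The active mass always lies between $M$ and $12M$.

Let $x_0=w$. For $k\ge1$, let $x_k$ be the value $y_k$ would take if $\bar z_{k-1}$ and $\bar z_k$ were both replaced by $\bar z_{k-2}$. Then $x_k$ is feasible and is known after tick $\max\{0,(k-2)s\}$. This leaves a whole slot in which to compute its gradient.

For a tick $u$ in slot $k$, put $g_{i,u}=\nabla\phi_i(x_k)$. Put $h^S_{i,u}=\nabla\phi_i(x_j)$, where $j<k$ is the last slot at which reserve $S$ was refilled, or $j=0$ if there is none. Most of the $g_{i,u}$ are never computed.

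> **Algorithm 1 (one run).**
>
> 1. Set $z_0=w$, $\gamma_0=\nu N/6$ and $\gamma_i=126\,\ell_is_i/M$.
> 2. For $u=1,\dots,N$, form an estimate $G_u$ of $\sum_ig_{i,u}$ and set
> $$z_u=\operatorname{proj}_{\mathcal W}\left(\frac{\gamma_0z_{u-1}+\sum_{i=1}^n\gamma_i\bar z_{i,\lceil u/s_i\rceil-1}-G_u}{\gamma_0+\sum_{i=1}^n\gamma_i}\right).$$
> 3. Return $w^+=\frac14w+\frac3{4N}\sum_uz_u$.

We use two estimates. The tick index is suppressed on $g$ and $h$.

**Grouped estimate.** Partition the components into groups $J$, and let $R_J=(\sum_{i\in J}r_i^2)^{1/2}$. Let $P_i$ and $Q_J$ be the largest powers of two not exceeding $N/(32r_i)$ and $N/(32R_J)$, respectively. Put $Q_i=Q_J$ for $i\in J$. Define
$$\mathcal S_J(v)=\sum_{i\in J}\Big[h_i^P+\theta_i\frac{P_i}{Q_J}(v_i-h_i^P)\Big],$$
where each use draws fresh independent coins $\theta_i\sim\operatorname{Bernoulli}(Q_J/P_i)$.

At the start of each block of $Q_J$ ticks, draw $H_J=\mathcal S_J(h^Q)$. At every tick, draw independent $\chi_J\sim\operatorname{Bernoulli}(1/Q_J)$ and set
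$$G_u=\sum_J\big[H_J+\chi_JQ_J(\mathcal S_J(g)-H_J)\big].\tag{2}$$

**Uniform estimate.** Take $s_i=1$ and $P_i=Q_i=P$ for all $i$. With a fresh uniform $m$-subset $A_u$ of the components, set
$$G_u=\sum_ih_i^P+\frac nm\sum_{i\in A_u}(g_i-h_i^P).\tag{3}$$

All coins can be drawn before the run, so the method knows in advance which gradients it will need. The value of $z_u$ still does not depend on the coins of later ticks.

## 3 Complexity Result

A method is given $\mathcal W$, $w_0\in\mathcal W$, $\nu$ and all $L_i,t_i$. It succeeds if it returns $\hat w\in\mathcal W$ with
$$F(\hat w)-F_*\le\varepsilon\,(F(w_0)-F_*).$$
Let $T_{\rm free}$ be the infimum of times $\tau$ such that, in every dimension, some free method stops by time $\tau$ and succeeds with probability at least $2/3$ on every instance. Define $T_{\rm sync}$ and $T_{\rm unif}(m)$ in the same way.

The symbols $\asymp,\lesssim,\gtrsim$ hide only absolute constants. Throughout, $0<\varepsilon\le1/4$ and $L_i\ge\max\{n,5\}\,\nu$, so that $r_i\ge1$. With $t_{n+1}=0$, define
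$$\Lambda_1=\sum_ir_it_i,\qquad\Lambda_2=\Big(\sum_ir_i^2t_i^2\Big)^{1/2},\qquad\Lambda_*=\sum_{k=1}^n(t_k-t_{k+1})\Big(\sum_{i\le k}r_i^2\Big)^{1/2}.$$
The proofs are in Appendix B.

**Theorem 1.** *Under Assumptions 1–3,*
$$T_{\rm free}\asymp\Big(\frac{\Lambda_1}b+\Lambda_2\Big)\log\frac1\varepsilon,\qquad T_{\rm sync}\asymp\Big(\frac{\Lambda_1}b+\Lambda_*\Big)\log\frac1\varepsilon.$$

From now on in this section, let $L_i=L$ and $\kappa=L/\nu$, as in [1]. Summation by parts gives
$$T_{\rm free}\asymp\sqrt{\frac\kappa n}\Big(\frac{\|t\|_1}b+\|t\|_2\Big)\log\frac1\varepsilon,\qquad T_{\rm sync}\asymp\sqrt{\frac\kappa n}\Big(\frac{\|t\|_1}b+\sum_k\frac{t_k}{\sqrt k}\Big)\log\frac1\varepsilon.\tag{4}$$
In particular, the best speedup over an optimal serial method is $\Theta(\min\{b,\|t\|_1/\|t\|_2\})$.

Let $\bar t_m$ be the expected maximum of $t_i$ over a uniform $m$-subset, and let $t_{\rm full}=\|t\|_1/b+t_1$.

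**Theorem 2.** *For every $1\le m\le\min\{b,n\}$,*
$$T_{\rm unif}(m)\asymp\sqrt\kappa\left(\bar t_m+\sqrt{\frac{\bar t_m\,t_{\rm full}}m}\right)\log\frac1\varepsilon.$$

The upper bound here is essentially mini-batch Katyusha [3] with a tuned epoch length. The lower bound shows that no other use of the same sampling scheme does better.

**Corollary 3.** *For every $n$ and $b$,*
$$\sup_t\frac{T_{\rm sync}}{T_{\rm free}}\asymp\sqrt{\log(2\min\{b,n\})},\qquad\sup_t\frac{\min_mT_{\rm unif}(m)}{T_{\rm free}}\asymp\min\{\sqrt b,\,n^{1/6}\}.$$

*Remark 3.* The hard instances are strongly convex and have a cube as feasible set. They take the form in Remark 1 with $A=I$, $q=0$ and Hoffman constant $1$. Their dimension is large, so $A$ has more rows than there are components. The convergence proof in [1] allows this. We claim no lower bound for the special case in which each component depends on a single row of $A$.

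*Remark 4.* If some $L_i<n\nu$, the upper bounds hold after raising $L_i$ to $n\nu$, but we do not claim that they are tight.

## 4 Examples

The table gives the optimal times for $b\ge\sqrt n$, up to constants, in units of $\sqrt\kappa\log(1/\varepsilon)$.

| Evaluation times | Free | Synchronous | Uniform, best $m$ |
|---|---|---|---|
| $t_k=1$ | $1$ | $1$ | $1$ |
| $t_k=\sqrt{n/k}$ | $\sqrt{\log n}$ | $\log n$ | $n^{1/6}$ |
| $t_1=\sqrt n$, the next $n^{2/3}$ equal to $n^{1/6}$, the rest equal to $1$ | $1$ | $1$ | $n^{1/6}$ |

The mean evaluation time is $\Theta(1)$ in every row. In the last two rows, $t_{\rm full}\asymp\sqrt n$. The second row has $\bar t_m\asymp\sqrt m$ and separates all three classes.

In the third row, $\bar t_m\gtrsim n^{1/6}\min\{1,m/n^{1/3}\}$. Large batches usually wait for a slow component, while small batches need too many full gradients. Grouping components of similar cost removes the loss.

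## 5 Conclusion

Under a common smoothness constant, linear speedup is achievable up to order $\|t\|_1/\|t\|_2$ processors, and no further. Waiting for each batch costs at most the square root of a logarithm. Uniform batches of a fixed size can cost a power of $n$, whatever step sizes and momentum are used.

These statements count evaluation time only. Algorithm 1 stores a constant number of vectors per component, so it is best suited to problems whose evaluations are expensive.

## References

1. J. Liu, M. Takáč. Projected semi-stochastic gradient descent method with mini-batch scheme under weak strong convexity assumption. arXiv:1612.05356.
2. J. Konečný, J. Liu, P. Richtárik, M. Takáč. Mini-batch semi-stochastic gradient descent in the proximal setting. *IEEE J. Sel. Top. Signal Process.*, 2016.
3. Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
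4. T. Murata, T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. NeurIPS, 2017.
5. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 2018.
6. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
7. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
8. N. Agarwal et al. Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426.
9. B. Woodworth et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.
10. Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
11. A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.
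12. A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE. arXiv:2405.15545.
13. A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483.
14. G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.
15. A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. arXiv:2206.08307.
16. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.
18. K. Mishchenko, F. Iutzeler, J. Malick, M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. ICML, 2018.
19. G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
20. R. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.*, 1969.

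## A Technical Results

We use two standard facts. First, a convex $\phi$ with $\ell$-Lipschitz gradient on $\mathbb R^d$ satisfies [16, Theorem 2.1.5]
$$\frac1{2\ell}\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac\ell2\|y-x\|^2.\tag{5}$$

Second, consider jobs with precedence constraints on $b$ processors. Any schedule that never leaves a processor idle while a job is ready finishes within [20]
$$\frac{\text{total duration of all jobs}}b+\text{duration of the longest precedence path}.\tag{6}$$

A *chain* consists of a nonempty set $I$ of components, called its owners, positive integer jumps $(a_i)_{i\in I}$, and a weight $\pi>0$. Its *scale* is $\sigma=(\sum_{i\in I}r_i^2a_i^2)^{1/2}$.

**Lemma 1 (Chain).** *There are sequences $p_i$, supported on $\{1,\dots,a_i\}$, such that the function*
$$E(x)=\nu\|x\|^2+\sum_{i\in I}\Big[\frac{\ell_i}{16}\sum_{k\ge1}(x_k-x_{k+a_i})^2-\langle p_i,x\rangle\Big]$$
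*on square-summable sequences has minimum $-\pi$. Moreover, $E(x)\ge-\pi+\pi e^{-8K/\sigma}$ whenever $x_k=0$ for all $k>K$.*

Now take finitely many chains, indexed by $j$, with $\sum_j\pi_j=1$. To a run of any method we attach a *front* $K_j$ for each chain, initially zero. Suppose a query to $i\in I_j$ is chosen when the front equals $K$. When its answer is received, the front becomes the larger of its current value and $K+a_{ij}$.

**Lemma 2 (Hiding the Chains).** *Fix the chains and a time $\tau$. In every sufficiently large dimension there is a random instance, satisfying Assumptions 1–2 with $w_0=0$, with the following property. Every method that stops by time $\tau$ has, with probability at least $9/10$,*
$$\frac{F(\hat w)-F_*}{F(0)-F_*}\ge\frac12\exp\Big(-8\sum_j\frac{\pi_jK_j}{\sigma_j}\Big),\tag{7}$$
*where the $K_j$ are the final fronts.*

**Lemma 3 (One Run).** *Let $N\ge128(\sum_ir_i^2s_i^2)^{1/2}$ and $\zeta_u=G_u-\sum_ig_{i,u}$. Suppose that, for every $u$, $\mathbf E[\zeta_u\mid z_0,\dots,z_{u-1}]=0$ and*
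$$\mathbf E\|\zeta_u\|^2\le\frac{\nu N^2}{108}\,\mathbf EV_u,\qquad V_u:=\sum_i\Big(\frac{\|g_{i,u}-h^P_{i,u}\|^2}{\ell_iP_i}+\frac{\|g_{i,u}-h^Q_{i,u}\|^2}{\ell_iQ_i}\Big).\tag{8}$$
*Then $\mathbf EF(w^+)-F_*\le\frac12(F(w)-F_*)$.*

**Lemma 4 (Variance).** *Estimate (2) satisfies both conditions on $\zeta_u$ in Lemma 3. So does estimate (3), provided that $L_i=L$ and $N^2\ge108\,\kappa P/m$.*

## B Proofs

### B.1 Proof of Lemma 1

Let $E_0$ be the quadratic part of $E$. Choose $\lambda>0$ with
$$\sum_{i\in I}\frac{\ell_i}8\big(2\cosh(\lambda a_i)-2\big)=2\nu.$$
Since $2\cosh x-2\ge x^2$, we have $\lambda\le4/\sigma$.

Put $x_k^*=Ce^{-\lambda k}$, with $C$ chosen so that $E_0(x^*)=\pi$. Use the same formula to define $x_k^*$ for $k\le0$. The equation for $\lambda$ gives
$$2\nu x_k^*+\sum_{i\in I}\frac{\ell_i}8(2x_k^*-x_{k+a_i}^*-x_{k-a_i}^*)=0.$$
Consequently, for $k\ge1$,
$$\partial_kE_0(x^*)=\sum_{i\in I}p_{i,k},\qquad p_{i,k}:=\frac{\ell_i}8(x^*_{k-a_i}-x_k^*)\,\mathbf 1\{k\le a_i\}.$$
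Thus $E(x)=E_0(x-x^*)-\pi$. If $x$ vanishes beyond $K$, the terms of $E_0(x-x^*)$ with $k>K$ sum to $e^{-2\lambda K}\pi$. All other terms are nonnegative. ∎

### B.2 Proof of Lemma 2

At most $n_\tau=\lceil b(\tau/t_n+1)\rceil$ evaluations start by time $\tau$. The fronts therefore have a deterministic upper bound, and
$$Z:=\sum_j\pi_je^{-8K_j/\sigma_j}$$
has a deterministic lower bound $Z_0>0$.

Choose $\bar K$ larger than all possible fronts. Take it also so large that $\sum_jE_j$ attains a value at most $-1+Z_0/4$ on sequences supported on $\{1,\dots,\bar K\}$. We next choose a small $\delta>0$, and then a large $d$. Constants in $O(\delta)$ do not depend on $d$.

*The instance.* Let $(v_{j,k})_{k\le\bar K}$ be a uniformly random orthonormal family in $\mathbb R^d$, with $d_0$ vectors in total. Write $x_{j,k}=\langle v_{j,k},w\rangle$ for $k\le\bar K$, and $x_{j,k}=0$ otherwise. With $\rho(w)=\sqrt{1+\|w\|^2}$, define $f_i=n\phi_i$ by
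$$\phi_i(w)=\frac\nu n\|w\|^2+\sum_{j:\,i\in I_j}\Big[\frac{\ell_i}{16}\sum_k\big(|x_{j,k}-x_{j,k+a_{ij}}|-\delta\rho(w)\big)_+^2-\langle p_{ij},x_j\rangle\Big].\tag{9}$$

Its gradient is locally Lipschitz. We have $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|\le1/\rho$ and $|x_{j,k}-x_{j,k+a_{ij}}|\le2\rho$. So, almost everywhere, the Hessian of each squared term is either zero or within $O(\delta)$ of its value at $\delta=0$, uniformly in $w$.

Different chains use orthogonal subspaces, and $\sum_k(x_k-x_{k+a})^2\le4\|x\|^2$. Hence the eigenvalues of $\nabla^2\phi_i$ lie in
$$\big[\,2\nu/n-O(\delta),\;2\nu/n+\ell_i/2+O(\delta)\,\big].$$
As $L_i\ge5\nu$, this interval lies in $[\nu/n,\ell_i]$ for small $\delta$. Thus Assumption 1 holds and $F$ is $\nu$-strongly convex.

We have $F(0)=0$. The set $\{F\le0\}$ lies in the ball of radius $R=2\|\nabla F(0)\|/\nu$, and $R$ does not depend on $\delta$, $d$ or the random family. Take $\mathcal W=[-R,R]^d$. It contains the minimizer, so Assumption 2 holds.

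On the ball, $F(w)\ge\sum_jE_j(x_j)-O(\delta)$. On the span of the $v_{j,k}$, $F(w)\le\sum_jE_j(x_j)$. Therefore
$$-1-O(\delta)\le F_*\le-1+Z_0/4.\tag{10}$$

*What the method learns.* Fix the method's random seed, and call $v_{j,k}$ revealed if $k\le K_j$. Consider a modified oracle. It answers a query using only those squared terms of (9) that had $k\le K_j$ when the query was chosen.

Such an answer depends only on vectors that are revealed by the time it is received. In the modified run, each query and each subsequent choice of vectors to reveal is thus determined by the vectors already revealed. Conditionally on these, every unrevealed vector is uniform on the unit sphere of their orthogonal complement.

By Chebyshev's inequality, a query or output $w$ violates
$$|\langle v_{j,k},w\rangle|\le\delta\rho(w)/2\tag{11}$$
for a given unrevealed vector with probability at most $4/(\delta^2(d-d_0))$. There are at most $(n_\tau+1)d_0$ such events. For large $d$, none occurs with probability at least $9/10$.

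In that case every omitted term has zero value and zero gradient at its query. By induction, the true run coincides with the modified run.

*The output.* If $\|\hat w\|\le R$, then by (11), zeroing its unrevealed coordinates changes $\sum_jE_j$ by $O(\delta)$. Lemma 1 gives $F(\hat w)\ge-1+Z-O(\delta)$. If $\|\hat w\|>R$, the same bound holds because $F(\hat w)>0$.

By (10), the relative gap is at least $Z/2$ for small $\delta$. Jensen's inequality now gives (7). ∎

### B.3 Proof of Lemma 3

Let $w_*$ be the solution nearest to $w$.

*One component.* Omit the index $i$. Put $e_k=\|y_k-x_k\|$ and $\Delta_k=\|\bar z_k-\bar z_{k-1}\|$, so that $e_0=\Delta_0=0$. In the convex combination defining $y_k$, each of $\bar z_k$ and $\bar z_{k-1}$ has coefficient at most $s/M$. Hence
$$e_k\le\frac sM(\Delta_k+2\Delta_{k-1}),\qquad\sum_ke_k^2\le\frac{9s^2}{M^2}\sum_k\Delta_k^2.\tag{12}$$

Let $l_k$ be the tangent affine function of $\phi$ at $x_k$. By (5) and the inequality $\|a\|^2\ge\frac12\|a+a'\|^2-\|a'\|^2$,
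$$\begin{aligned}
\phi(y_k)&\le l_k(y_k)+\tfrac\ell2e_k^2,\\
l_k(y_{k-1})&\le\phi(y_{k-1}),\\
l_k(\bar z_k)&\le\phi(w_*)+\langle\nabla\phi(x_k),\bar z_k-w_*\rangle,\\
l_k(y_j)&\le\phi(y_j)-\tfrac1{4\ell}\|\nabla\phi(x_k)-\nabla\phi(x_j)\|^2+\tfrac\ell2e_j^2.
\end{aligned}$$

Let $\Phi$ be the sum, over the three masses, of size times the value of $\phi$ at the location. Refilling a reserve leaves $\Phi$ unchanged.

For the merge in slot $k$, multiply the first inequality by the merged mass, which is at most $12M$. Expand $l_k(y_k)$ over the masses being merged, and apply the other three inequalities. If reserve $S$ lies at $y_{j(S)}$, the increase of $\Phi$ is at most
$$\begin{aligned}
&s\phi(w_*)+s\langle\nabla\phi(x_k),\bar z_k-w_*\rangle+6M\ell e_k^2\\
&\qquad+\sum_S\frac{Ms}S\Big(\frac\ell2e_{j(S)}^2-\frac{\|\nabla\phi(x_k)-\nabla\phi(x_{j(S)})\|^2}{4\ell}\Big).
\end{aligned}$$
Each index serves as $j(S)$ for at most $S/s$ slots. After summing over slots, each $e_k^2$ therefore has coefficient at most $7M\ell$.

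Initially $\Phi=3M\phi(w)$. Both periods divide $N$, so all mass ends at one point. Merging preserves barycenters, so this point is $(3Mw+\sum_uz_u)/(12M)=w^+$, the same for every component. Summing over components and using (12),
$$\begin{aligned}
12MF(w^+)-3MF(w)-9MF_*\le{}&\sum_u\langle G_u-\zeta_u,z_u-w_*\rangle\\
&+\sum_i\frac{\gamma_is_i}2\sum_k\Delta_{i,k}^2-\frac M4\sum_uV_u.
\end{aligned}\tag{13}$$

*The projected steps.* For a point $c$, write
$$D_u(c)=\|c-w_*\|^2-\|z_u-w_*\|^2-\|z_u-c\|^2.$$
The optimality condition for the projection gives
$$\langle G_u,z_u-w_*\rangle\le\frac{\gamma_0}2D_u(z_{u-1})+\sum_i\frac{\gamma_i}2D_u(\bar z_{i,\lceil u/s_i\rceil-1}).$$
By Jensen's inequality, the sum of $D_u(\bar z_{i,k-1})$ over slot $k$ is at most
$$s_i\big(\|\bar z_{i,k-1}-w_*\|^2-\|\bar z_{i,k}-w_*\|^2-\Delta_{i,k}^2\big).$$
These bounds telescope and cancel the $\Delta$-terms in (13). Also,
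$$-\langle\zeta_u,z_u-w_*\rangle-\frac{\gamma_0}2\|z_u-z_{u-1}\|^2\le-\langle\zeta_u,z_{u-1}-w_*\rangle+\frac{\|\zeta_u\|^2}{2\gamma_0}.$$
The first term on the right has mean zero. By (8), the second has mean at most $\frac N{36}\mathbf EV_u=\frac M4\mathbf EV_u$. Hence
$$12M(\mathbf EF(w^+)-F_*)\le3M(F(w)-F_*)+\frac12\Big(\gamma_0+\sum_i\gamma_is_i\Big)\|w-w_*\|^2.$$

The coefficient of $\|w-w_*\|^2$ is at most $(\frac34+\frac{63\cdot81}{128^2})\nu M\le\frac32\nu M$. By Assumption 2, the right side is at most $6M(F(w)-F_*)$. ∎

### B.4 Proof of Lemma 4

Condition on the coins of earlier ticks and on the current $H_J$. The summands of (2) are then independent, with means $\sum_{i\in J}g_i$. Thus $\zeta_u$ has conditional mean zero, and
$$\mathbf E\|\zeta_u\|^2\le\sum_JQ_J\,\mathbf E\|\mathcal S_J(g)-H_J\|^2.$$

Put $X_i=\mathbf E\|g_i-h_i^P\|^2$ and $Y_i=\mathbf E\|g_i-h_i^Q\|^2$. With sums over $i\in J$, split
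$$\mathcal S_J(g)-H_J=\Big(\mathcal S_J(g)-\sum g_i\Big)+\sum(g_i-h_i^Q)+\Big(\sum h_i^Q-H_J\Big).$$
The mean squares of the three terms are at most
$$\sum\frac{P_i}{Q_J}X_i,\qquad\nu R_J^2\sum\frac{Y_i}{\ell_i},\qquad\sum\frac{P_i}{Q_J}(2X_i+2Y_i).$$
The middle bound is Cauchy–Schwarz. For the last, note that $h_i^P$ and $h_i^Q$ are determined before $H_J$ is drawn, and stay constant during its block.

By the choice of periods, $\ell_iP_i^2$ and $\nu R_J^2Q_J^2$ are at most $\nu N^2/1024$. Since $Q_J\le P_i$,
$$\mathbf E\|\zeta_u\|^2\le\sum_J\sum_{i\in J}\Big(9P_iX_i+6P_iY_i+\frac{3\nu R_J^2Q_J}{\ell_i}Y_i\Big)\le\frac{9\nu N^2}{1024}\,\mathbf EV_u.$$
This implies (8).

Estimate (3) is also conditionally unbiased. Its mean squared error is at most $\frac nm\sum_iX_i\le\frac{LP}m\mathbf EV_u$, which gives (8) under the stated condition. ∎

### B.5 Proof of Theorem 1

**Lower bounds.** Suppose a method stops by time $\tau$ and succeeds with probability at least $2/3$ on every instance. Success and (7) then occur together with positive probability. On that event,
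$$\sum_j\frac{\pi_jK_j}{\sigma_j}\ge\frac18\ln\frac1{2\varepsilon}\ge\frac1{16}\ln\frac1\varepsilon.\tag{14}$$
We apply this to three families of chains.

*Total work.* This is a weighted form of the usual direct-sum argument. Give component $j$ its own chain, with jump $1$ and weight $r_jt_j/\Lambda_1$. Then $K_j$ is at most the number of completed evaluations of $f_j$. The left side of (14) equals $\sum_jt_jK_j/\Lambda_1\le b\tau/\Lambda_1$.

*Elapsed time.* Use one chain owned by all components, with $a_i=\lfloor t_i/t_n\rfloor$. Its scale is at least $\Lambda_2/(2t_n)$. A jump of $a_i$ takes time at least $a_it_n$. By induction over the answers, the front at time $x$ is at most $x/t_n$. The left side of (14) is therefore at most $2\tau/\Lambda_2$.

*Synchronous rounds.* For each $j$ with $t_j>t_{j+1}$, use a chain owned by $\{1,\dots,j\}$, with unit jumps and weight $(t_j-t_{j+1})\sigma_j/\Lambda_*$. These weights sum to one.

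Consider a round whose smallest component index is $i$. It lasts at least $t_i$. It advances only fronts with $j\ge i$, each by at most one. So it raises the left side of (14) by at most
$$\sum_{j\ge i}\frac{t_j-t_{j+1}}{\Lambda_*}=\frac{t_i}{\Lambda_*}.$$
The total is at most $\tau/\Lambda_*$.

The first two families give the lower bound on $T_{\rm free}$. The first and third give the lower bound on $T_{\rm sync}$.

**Upper bounds.** It suffices to bound the expected time of one run satisfying Lemma 3. Indeed, perform $\lceil\log_2(6/\varepsilon)\rceil$ runs, each starting from the previous output. Stop and return $w_0$ if the time reaches six times the bound on its expectation. Two applications of Markov's inequality give success probability at least $2/3$.

In both cases we use estimate (2). We let $N$ be the least power of two that is at least $128(\sum_ir_i^2s_i^2)^{1/2}$.

Component $i$ is evaluated $N/P_i$ times for $h_i^P$. In expectation it is evaluated at most $N/P_i$ times for the $H_J$, and at most $N/P_i$ times for the $\mathcal S_J(g)$. Since $N/P_i\le64r_i$, the expected total duration of all evaluations is at most $192\Lambda_1$.

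*Free method.* Use singleton groups, and let $s_i$ be the least power of two that is at least $t_i/t_n$. Then $Q_i=P_i>N/(64r_i)\ge2s_i$ and $Nt_n\le512\Lambda_2$.

Draw all coins, and schedule the required evaluations greedily, treating ticks as jobs of duration zero. The evaluation at $x_{i,k}$ becomes available after tick $\max\{0,(k-2)s_i\}$. It is used only at ticks $u>(k-1)s_i$, and takes time $t_i\le s_it_n$.

By induction, every precedence path ending at tick $u$ has duration at most $t_1+ut_n$. The term $t_1$ covers the evaluations with $k\le1$. As $t_1\le\Lambda_2$, (6) bounds the expected time by $192\Lambda_1/b+513\Lambda_2$.

*Synchronous method.* Take $s_i=1$ and the nonempty groups $J_p=\{i:2^{p-1}<t_i\le2^p\}$, $p\in\mathbb Z$. Again $Q_J>N/(64R_J)\ge2$.

Group $J$ needs a round at the start of each of its blocks, and whenever $\chi_J=1$. In expectation this is at most $2N/Q_J\le128R_J$ rounds. By (6), the expected time is at most
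$$\frac{192\Lambda_1}b+128\sum_p2^pR_{J_p}.$$
Finally,
$$\Lambda_*=\int_0^\infty\Big(\sum_{i:\,t_i>x}r_i^2\Big)^{1/2}dx,$$
and the integrand is at least $R_{J_p}$ on $(2^{p-2},2^{p-1}]$. Hence $\sum_p2^pR_{J_p}\le4\Lambda_*$. ∎

### B.6 Proof of Theorem 2

A mini-batch contains component $1$ with probability $m/n$, so $\bar t_m\ge mt_1/n$. Also $\bar t_m\ge\|t\|_1/n$ and $m\le b$. Therefore
$$\bar t_m\le t_{\rm full}\le\frac{2n}m\,\bar t_m.\tag{15}$$

**Lower bound.** Use one chain with $k$ owners and unit jumps, so that $\sigma=\sqrt{\kappa k/n}$.

Charge $t_{\rm full}/2$ for a full pass, and the largest sampled $t_i$ for a mini-batch. No charge exceeds the duration of its round, or $t_{\rm full}$. The rounds begun by time $\tau$ thus have total charge at most $\tau+t_{\rm full}$.

A round advances the front by at most one. A mini-batch does so with conditional probability at most $\min\{1,mk/n\}$. So the conditional expected advance of any round is at most $\alpha$ times its conditional expected charge, where
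$$\alpha=\max\Big\{\frac2{t_{\rm full}},\frac{\min\{1,mk/n\}}{\bar t_m}\Big\}.$$

The number of rounds is bounded, so summing gives $\mathbf EK\le\alpha(\tau+t_{\rm full})$. With probability at least $3/4$, we have $K\le4\alpha(\tau+t_{\rm full})$. Since $\frac14+\frac1{10}+\frac13<1$, this event intersects the event on which (14) holds. Theorem 1 gives $\tau\gtrsim t_{\rm full}$, and consequently
$$\tau\gtrsim\frac\sigma\alpha\log\frac1\varepsilon.$$

Taking $k=n$ gives $\sigma/\alpha\ge\frac12\sqrt\kappa\,\bar t_m$.

Next let $k_*=n\bar t_m/(mt_{\rm full})$, which lies in $[\frac12,n]$ by (15). For $k=\lceil k_*\rceil\le2k_*$ we have $\alpha=2/t_{\rm full}$. Hence $\sigma/\alpha\ge\frac12\sqrt{\kappa\bar t_mt_{\rm full}/m}$.

**Upper bound.** Use estimate (3). Let $P$ and $N$ be the least powers of two with
$$P\ge t_{\rm full}/\bar t_m,\qquad N\ge128\sqrt{\kappa(1+P/m)}.$$
By (15), $P\le4\kappa/m$, so $P^2\le4\kappa P/m\le N^2$. Lemmas 3 and 4 apply.

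A run uses $N$ mini-batches and $N/P$ full passes. By (6), its expected time is at most $N\bar t_m+(N/P)t_{\rm full}\le2N\bar t_m$. Repeating runs as in B.5 proves the bound. ∎

### B.7 Proof of Corollary 3

**Synchronous methods.** Let $k_0=\min\{b^2,n\}$ and $\eta=\sum_{k\le k_0}1/k\asymp\log(2\min\{b,n\})$. Cauchy–Schwarz on the first $k_0$ terms gives
$$\sum_k\frac{t_k}{\sqrt k}\le\sqrt\eta\,\|t\|_2+\frac{\|t\|_1}b.$$
By (4), the ratio is $O(\sqrt\eta)$.

For the converse, take $t_k=k^{-1/2}$ for $k\le k_0$ and $t_k=1/n$ otherwise. Then $\|t\|_1/b\le3$, $\|t\|_2^2\le\eta+1$ and $\sum_kt_k/\sqrt k\ge\eta$.

**Uniform methods.** Put
$$a=\min\{b,n^{1/3}\},\qquad U=\frac{\|t\|_1/b+\|t\|_2}{\sqrt n},\qquad U_m=\bar t_m+\sqrt{\frac{\bar t_mt_{\rm full}}m}.$$
By (4) and Theorem 2, we must show that $\sup_t\min_mU_m/U\asymp\sqrt a$.

We have $t_{\rm full}\le\sqrt n\,U$. Bounding the maximum over a sample by its Euclidean norm or by its sum gives
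$$\bar t_m\le\sqrt m\,U,\qquad\bar t_m\le\frac{mb}{\sqrt n}\,U.$$
If $b\le n^{1/3}$, these give $U_b\le2\sqrt b\,U$. Otherwise, $m=\lceil n^{1/3}\rceil$ gives $U_m\le(\sqrt m+(n/m)^{1/4})U\lesssim n^{1/6}U$.

For the converse, take $t_1=n/a^2$, $t_k=1$ for $2\le k\le\lceil n/a\rceil$, and $t_k=1/n$ otherwise. Since $a^3\le n$ and $a\le b$,
$$U\le\frac{5\sqrt n}{a^2},\qquad t_{\rm full}\ge\frac n{a^2},\qquad\bar t_m\ge1-e^{-m/a}\ge\frac12\min\Big\{1,\frac ma\Big\}.$$
If $m\le a$, then $U_m\ge\sqrt{n/(2a^3)}\gtrsim\sqrt a\,U$. If $m>a$, then $b>a$, so $a=n^{1/3}$ and $U_m\ge\frac12\ge\sqrt a\,U/10$. ∎
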